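# Limits of point-based value iteration: A sharp time–error trade-off for POMDPs under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far an efficient planner can improve the error bound of *Point-Based Value Iteration* (PBVI). Suppose a POMDP with rewards in $[0,1]$ comes with an $\epsilon$-dense subset of its reachable beliefs. For fixed $k$, PBVI with $k$-step backups takes time $|A|^k$, up to polynomial factors in the other parameters, and its error bound at the initial belief approaches $\gamma^k\epsilon/((1-\gamma)(1-\gamma^k))$. Assuming the randomized Strong Exponential Time Hypothesis (SETH), we prove that no algorithm guarantees $1-\xi$ times this error in time $|A|^{k+1-\xi}$, for any $\xi>0$. In particular, the original bound is optimal, leading constant included, among planners that are truly subquadratic in the number of actions. The hard instances have $\epsilon$ tending slowly to zero; for fixed $\epsilon$ our bounds match within a factor of three. Two unconditional examples show that PBVI's standard controller and its belief expansion rule can fall far short of what its backup allows.

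## 1 Introduction

Point-based value iteration [Pineau *et al.*, 2003] plans in a partially observable Markov decision process (POMDP) by updating the value function at a finite set $B$ of beliefs. If rewards lie in $[0,1]$ and every reachable belief is within $L_1$ distance $\epsilon$ of $B$, its limiting error is at most $\epsilon/(1-\gamma)^2$. This bound involves neither the number of states nor the number of histories. It is the formal basis for the view that a few representative beliefs can overcome the curse of history.

There are two ways in which such a bound might be improved. The first is a better analysis of PBVI. The second is a better algorithm, which could move the points, add new ones, search online, or abandon $\alpha$-vectors altogether. A bad example for PBVI rules out only the first. This paper addresses the second.

One improvement is easy. Backing up $k$ steps at a time multiplies the cost by the number of $k$-step histories, and gives the following bound at the initial belief:

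$$E_k=\frac{\gamma^k\,\epsilon}{(1-\gamma)(1-\gamma^k)}. \qquad (1)$$

Our main result is that, under randomized SETH, this is the best possible worst-case guarantee. Fix $\gamma$ and a real number $c\ge1$, and allow time $|A|^c$ times any polynomial in the other parameters. Then $E_{\lfloor c\rfloor}$ can be approached, and no smaller constant multiple of it can be guaranteed. The optimal error is thus a step function of the time exponent. Beating PBVI's bound by one percent takes essentially quadratic time in $|A|$, even with two observations and three belief points.

The proof hides a satisfiability test in the small difference between the true belief and its representative. That difference consists of a surplus of probability $\epsilon/2$ and an equal deficit. Using only the surplus loses a factor of two. We make the deficit perform the test as well, which requires $\epsilon$ to be small. We also overlap consecutive tests, so that a problem involving $k+1$ actions is posed every $k$ steps.

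We then give conditional lower bounds for fixed $\epsilon$, for bounded action sets, and for arbitrary polynomial-time planners. Finally, with no complexity assumption, we show that PBVI's standard controller can lose order $\epsilon/(1-\gamma)^3$, and that its expansion rule can need exponentially many points in the horizon on a five-state problem.

## 2 An overview of point-based planning

We write a POMDP as $\{S,A,O,b_0,T,\Omega,R,\gamma\}$, with $0<\gamma<1$ and rewards in $[0,1]$. For other reward ranges, all errors scale by $R_{\max}-R_{\min}$. Let $b^{a,o}$ be the belief that follows $b$ after action $a$ and observation $o$. The optimal value $V^*$ is the fixed point of the backup operator

$$HV(b)=\max_{a\in A}\Big[R(b,a)+\gamma\sum_{o\in O}\Pr(o\mid b,a)\,V(b^{a,o})\Big].$$

PBVI represents $V$ as a maximum of linear functions, called $\alpha$-vectors. A backup retains, for each $b\in B$, one vector of $HV$ that is maximal at $b$. We always start from the zero vector. Each vector is then the return of a finite plan, so $V\le V^*$.

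Let $\bar\Delta$ be the set of beliefs reachable from $b_0$, and let $\epsilon_B=\sup_{y\in\bar\Delta}\min_{b\in B}\|y-b\|_1$. Theorem 1 and footnote 4 of Pineau *et al.* [2003] show that, as the number of backups grows,

$$0\le V^*-V\le\frac{\epsilon_B}{(1-\gamma)^2}+o(1)\quad\text{on }\bar\Delta. \qquad (2)$$

An *instance* consists of a POMDP given by explicit tables, a finite set $B\subseteq\bar\Delta$ containing $b_0$, and a number $\epsilon\in(0,2]$, with the promise that $\epsilon_B\le\epsilon$. All numbers share a denominator of $L$ bits. We write $\mathrm{poly}$ for a polynomial in $|S|$, $|O|$, $|B|$, $L$, $1/\epsilon$ and $1/(1-\gamma)$.

A randomized algorithm can *achieve error $E$ in time $t$* in either of two senses:

- *Evaluation.* In time $t$ it outputs an interval of length at most $E$, which contains $V^*(b_0)$ with probability at least $2/3$.
- *Control.* It chooses actions as observations arrive, spends time at most $t$ on each choice, and has expected return at least $V^*(b_0)-E$. Offline planning is charged to the first choice.

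Our upper bounds hold in both senses, and our hardness results exclude each sense separately.

*Randomized SETH* is the following form of the hypothesis of Impagliazzo and Paturi [2001]: for every $\delta>0$ there is a $w$ such that no bounded-error randomized algorithm decides satisfiability of $n$-variable $w$-CNF formulas in time $O(2^{(1-\delta)n})$.

We also use the *sparsification lemma* [Impagliazzo *et al.*, 2001]. For all $w$ and $\eta>0$ there is a $c$ such that any $n$-variable $w$-CNF formula can be rewritten, in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ $w$-CNF formulas on the same variables, each with at most $cn$ clauses.

## 3 The time–error trade-off

We first show how to attain $E_k$, and then construct instances on which it cannot be beaten. Throughout, $\rho=\gamma^k$.

### 3.1 Multi-step point-based backup

Let $W_0=0$. In *$k$-step PBVI*, $W_{j+1}$ retains for each $b\in B$ one vector of $H^kW_j$ that is maximal at $b$. This vector is found by searching the depth-$k$ tree of actions and observations below $b$.

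**Lemma 1** *For $k\ge1$ and $0<\xi<1$, $k$-step PBVI achieves error $(1+\xi)E_k$ in time $(|A||O|)^k\cdot\mathrm{poly}$, where the polynomial also takes $k$ and $\log(1/\xi)$ as arguments.*

**Proof:** Both $V^*$ and $W_j$ are suprema of vectors with entries in $[0,1/(1-\gamma)]$. A difference of beliefs sums to zero, so both functions are Lipschitz in $L_1$ with constant $1/(2(1-\gamma))$. Let $e_j=\max_{b\in B}(V^*-W_j)(b)$, and let $y$ range over the $k$-step successors of $B$. Then

$$\begin{aligned}
e_{j+1}&=\max_{b\in B}\,(H^kV^*-H^kW_j)(b) && \text{backup is exact on }B\\
&\le\rho\,\max_y\,(V^*-W_j)(y) && k\text{ discounted steps}\\
&\le\rho\Big(e_j+\frac{\epsilon}{1-\gamma}\Big) && y\text{ is within }\epsilon\text{ of }B.
\end{aligned}$$

Hence $e_j\le E_k+\rho^j/(1-\gamma)$, which is at most $(1+\xi)E_k$ once $\rho^{j-1}\le\xi\epsilon$. For evaluation, use $W_j(b_0)$ as the lower endpoint. For control, execute the $jk$-step plan of the best vector at $b_0$, and act arbitrarily afterwards.

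Each sweep searches $|B|$ trees with $(|A||O|)^k$ leaves. If beliefs are left unnormalized, all numbers have $O(jkL)$ bits. ∎

The planner can do almost as well if $B$ exists but is not supplied, by a packing argument as in [Hsu *et al.*, 2007]. Starting from $b_0$, repeatedly add any $k$-step successor that is more than $2\epsilon$ from the current set. This produces at most $|B|$ points, and the same proof gives error approaching $2E_k$.

### 3.2 A search problem with few representative beliefs

A *checker* consists of a finite alphabet $\Sigma$, a finite set $Q$ of seeds, a finite abelian group $G$, a subset $Y\subseteq G$ with $|G\setminus Y|\ge2$, and maps $\phi_{r,i}:\Sigma\to G$ for $r\in Q$ and $i=0,\dots,k$. The index $i$ is called a *slot* and is read modulo $k+1$. A word $z\in\Sigma^{k+1}$ has acceptance probability

$$\mathrm{acc}(z)=\Pr_{r\in Q}\Big[\sum_{i=0}^k\phi_{r,i}(z_i)\in Y\Big],$$

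where $r$ is uniform. We turn a checker into a search problem in which the agent learns nothing until it catches its target.

**States.** There is an absorbing state $\top$, meaning that the target is caught. Every other state carries a clock $t$, read modulo $k(k+1)$. For each clock value there is one *rest* state, and there are *probes* $(t,+,r,g)$ and $(t,-,r,g)$ for all $r\in Q$ and $g\in G$.

**Observations and rewards.** The observation says whether the new state is $\top$. The reward is $R(s,a)=T(s,a,\top)$. A catch at step $t$ is therefore worth $\gamma^t/(1-\gamma)$.

**Beliefs.** Put $u=\epsilon/(2|Q|)$. The *center* $c_t$ has mass $u$ on each negative probe with clock $t$. Its remaining mass, $1-\epsilon|G|/2$, is on the rest state with clock $t$. For $x\in G^Q$, obtain $c_t[x]$ from $c_t$ by moving the mass of $(t,-,r,x_r)$ to $(t,+,r,x_r)$, for every $r$. Thus

$$\|c_t[x]-c_t\|_1=2u|Q|=\epsilon. \qquad (3)$$

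We take $b_0=c_0$. The set $B$ consists of the $k(k+1)$ centers and the point mass on $\top$.

**Transitions.** The actions are the letters of $\Sigma$ and one more, *wait*. Step $t$ is a *test* if $k$ divides $t$. Write $\phi_t(a)=(\phi_{r,t}(a))_{r\in Q}$.

1. At a step that is not a test, letter $a$ advances the clock and replaces each probe's $g$ by $g+\phi_{r,t}(a)$. *Wait* acts as a fixed default letter.
2. At a test, letter $a$ makes some probes *fire*. A positive probe fires if $g+\phi_{r,t}(a)\in Y$, and a negative probe fires if $g+\phi_{r,t}(a)\notin Y$. A probe that fires moves to $\top$. Every other state with clock $t$ moves to a fresh sample from $c_{t+1}[\phi_t(a)]$.
3. At a test, *wait* moves every state with clock $t$ to a fresh sample from $c_{t+1}$.

The only purpose of *wait* is to make the centers reachable.

Actions after a catch are irrelevant, so a deterministic policy amounts to a sequence $a_0,a_1,\dots$. For $j\ge1$, the steps $(j-1)k,\dots,jk$ occupy all $k+1$ slots. Placing each action in its slot, with *wait* read as the default letter, gives a word $z^j$. Define the *score* of the sequence as the weighted average

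$$q=\sum_{j\ge1}(1-\rho)\rho^{j-1}\,\mathrm{acc}(z^j).$$

Finally, put

$$\kappa=\frac\epsilon2\big(|G\setminus Y|-1\big),\qquad v=\frac1{1-\gamma}\Big(\frac{\kappa}{1-\rho}+\frac\epsilon2\Big).$$

**Lemma 2** *Let $0<\theta<1$ and $0<\epsilon\le\theta(1-\gamma)/|G|^2$. Then the construction is a valid instance, and:*

*(i) every action sequence has return at most $v+qE_k$, where $q$ is its score;*

*(ii) if some word has acceptance probability 1, then $V^*(b_0)\ge v+(1-\theta)E_k$.*

**Proof:** The bound on $\epsilon$ makes the rest masses positive. Translations permute $G$, so rule 1 takes $c_t$ to $c_{t+1}$ and takes $c_t[x]$ to $c_{t+1}[x+\phi_t(a)]$. After a test without a catch, the belief is the distribution named in rule 2 or 3. Every reachable belief is therefore a center, some $c_t[x]$, or the point mass on $\top$. By (3), $\epsilon_B\le\epsilon$. Waiting forever visits every center, and any letter at step 0 can lead to $\top$, so $B\subseteq\bar\Delta$.

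Let $p_j$ be the probability of a catch at step $jk$, given none earlier. A letter played at a center fires mass $u|Q||G\setminus Y|=\kappa+\epsilon/2$. Changing the sign of one probe adds $u$ to the fired mass if its test value is in $Y$, and subtracts $u$ otherwise. Hence

$$p_j=\begin{cases}
0 & \text{if }a_{jk}=\textit{wait},\\
\kappa+\epsilon/2 & \text{if }a_{jk}\ne\textit{wait},\text{ and }j=0\text{ or }a_{(j-1)k}=\textit{wait},\\
\kappa+\epsilon\,\mathrm{acc}(z^j) & \text{otherwise.}
\end{cases}$$

In all cases $p_j\le\epsilon|G|<1$. The return is

$$J=\frac1{1-\gamma}\sum_{j\ge0}\rho^jp_j\prod_{i<j}(1-p_i). \qquad (4)$$

For (i), let $I_j$ indicate that $a_{jk}=\textit{wait}$. With the conventions $I_{-1}=1$ and $\mathrm{acc}(z^0)=0$,

$$\begin{aligned}
(1-\gamma)J&\le\sum_{j\ge0}\rho^jp_j && \text{drop the products}\\
&\le\sum_{j\ge0}\rho^j\Big(\kappa-\kappa I_j+\tfrac\epsilon2I_{j-1}+\epsilon\,\mathrm{acc}(z^j)\Big) && \text{the three cases}\\
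&=(1-\gamma)(v+qE_k)-\Big(\kappa-\tfrac{\rho\epsilon}2\Big)\sum_{j\ge0}\rho^jI_j && \text{regroup}\\
&\le(1-\gamma)(v+qE_k) && \kappa\ge\epsilon/2.
\end{aligned}$$

For (ii), let $\mathrm{acc}(z)=1$ and play $a_t=z_{t\bmod(k+1)}$. Every $z^j$ equals $z$, so $\sum_j\rho^jp_j=(1-\gamma)(v+E_k)$. The $j$th product in (4) is at least $1-j\epsilon|G|$. Therefore

$$v+E_k-J\le\frac{\epsilon^2|G|^2}{1-\gamma}\sum_{j\ge0}j\rho^j=\frac{\epsilon|G|^2}{1-\rho}\,E_k\le\theta E_k.\qquad∎$$

### 3.3 Checking a formula

Let letters be bit strings, and read the first $n$ bits of a word as an assignment to a formula $\Phi$. We call a checker a *checker for $\Phi$ with soundness $\sigma$* if:

- whenever $\Phi$ is satisfiable, some word has acceptance probability 1;
- every word whose assignment violates $\Phi$ has acceptance probability at most $\sigma$.

The next lemma is the Merlin–Arthur protocol of Aaronson and Wigderson [2009], put in the additive form that we need. Its use with SETH is due to Abboud *et al.* [2017].

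**Lemma 3** *Fix $w$ and $c$. Let $\Phi$ be a $w$-CNF formula with $n$ variables and at most $cn$ clauses, where $n$ is large. There is an $N=n+O(n/\log n)$ such that, whenever $(k+1)\ell\ge N$, there is a checker for $\Phi$ with $\Sigma=\{0,1\}^\ell$, soundness $O(1/n)$, $|Q|\le2n^2$ and $|G|=2^{O(\log^3n)}$. Its maps, and membership in $Y$, are computable in polynomial time. Some word always has positive acceptance probability.*

**Proof:** Let $D=\lceil\log_2^2n\rceil$ and $M=\lceil cn/D\rceil$. By repeating clauses and literals, arrange $\Phi$ as an $M\times D$ table of clauses with exactly $w$ literals each. Choose a prime $p\in[n^2,2n^2]$.

Fix an assignment $x$. For column $y$ and position $l\le w$, let $f_{y,l}\in\mathbb F_p[X]$ be the polynomial of degree less than $M$ defined as follows. Its value at $i\in\{1,\dots,M\}$ is 1 if the $l$th literal of clause $(i,y)$ is false, and 0 otherwise. Interpolation is linear, so each evaluation $f_{y,l}(r)$ is an affine function of the bits of $x$. Put

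$$F=\sum_{y=1}^D\prod_{l=1}^wf_{y,l},\qquad Z=\prod_{i=1}^M(X-i).$$

The value $F(i)$ counts the violated clauses in row $i$, and $D<p$. Thus $x$ satisfies $\Phi$ exactly when $Z$ divides $F$.

A word lists $x$, then the coefficients of a polynomial $U$ of degree less than $wM$, then ignored padding. Coefficients are written in binary and read modulo $p$. This uses $N=n+wM\lceil\log_2p\rceil$ bits. Let $Q=\mathbb F_p$ and $G=\mathbb F_p^{wD+1}$. For each seed $r$, the vector

$$\big((f_{y,l}(r))_{y,l},\;Z(r)U(r)\big)\in G$$

is affine in the bits of the word. It is therefore a sum of one term $\phi_{r,i}(z_i)$ per slot, with the constant term assigned to slot 0. Let $Y$ consist of the vectors $((g_{y,l}),g_0)$ with $\sum_y\prod_lg_{y,l}=g_0$. Then $|Y|=|G|/p$, and seed $r$ accepts exactly when $F(r)=Z(r)U(r)$.

If $x$ satisfies $\Phi$, the choice $U=F/Z$ is accepted by all seeds. Otherwise, for every $U$, the polynomial $F-ZU$ is nonzero and has degree less than $(w+1)M$. The acceptance probability is then at most $(w+1)M/p=O(1/n)$. Finally, seed 0 accepts the constant polynomial $U=F(0)/Z(0)$. ∎

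**Lemma 4** *Build the instance of Lemma 2 from a checker for an $n$-variable formula $\Phi$ with soundness $\sigma$, where $\sigma+3\theta<1$. Suppose an algorithm achieves error $(1-\sigma-3\theta)E_k$ on it. Then $O(n/\theta)$ runs of the algorithm decide whether $\Phi$ is satisfiable, with failure probability at most $4^{-n}$. For control, each run needs at most $k+1+\ln(1/\theta)/(1-\gamma)$ actions.*

**Proof:** If $\Phi$ is satisfiable, Lemma 2(ii) gives

$$V^*(b_0)-(1-\sigma-3\theta)E_k\ \ge\ v+(\sigma+2\theta)E_k. \qquad (5)$$

If not, Lemma 2(i) gives $V^*(b_0)\le v+\sigma E_k$. For evaluation, compare the lower endpoint of the interval with $v+(\sigma+\theta)E_k$, and take a majority over the runs.

For control, let $j_0=\lceil\ln(1/\theta)/(k(1-\gamma))\rceil$, so that $\rho^{j_0}\le\theta$. Run the algorithm for $j_0k+1$ steps, always reporting that no catch occurred. This history has positive probability, since each $p_j<1$. Check whether any of $z^1,\dots,z^{j_0}$ contains a satisfying assignment, and let $\pi$ be the probability that one does.

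Once its coins are fixed, the algorithm is a deterministic policy, and we are reading the start of its action sequence. If the check fails, that sequence has score at most $\sigma+\theta$. For satisfiable $\Phi$, inequality (5) and Lemma 2(i) therefore give

$$\sigma+2\theta\le\mathbb E[q]\le\pi+\sigma+\theta.$$

So each run finds a satisfying assignment with probability at least $\theta$. ∎

### 3.4 Matching bounds

**Theorem 1** *Fix an integer $k\ge1$, a rational $\gamma\in(0,1)$, and $\xi\in(0,1)$.*

*(a) Error $(1+\xi)E_k$ can be achieved in time $|A|^k\cdot\mathrm{poly}$.*

*(b) Assuming randomized SETH, no algorithm achieves error $(1-\xi)E_k$ in time $|A|^{k+1-\xi}\cdot\mathrm{poly}$ on all instances with discount $\gamma$, $|O|=2$ and $|B|=k(k+1)+1$.*

**Proof:** Part (a) is Lemma 1. For (b), suppose such an algorithm exists. By decreasing $\xi$ we may assume that it is rational. Fix any $w$, and sparsify a given $w$-CNF formula with $\eta=\xi/(2k+2)$.

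Apply Lemma 3 to each resulting formula, with $\ell=\lceil N/(k+1)\rceil$. For large $n$ its soundness is at most $\sigma=\xi/4$. Build the instance of Lemma 2 with

$$\theta=\xi/4,\qquad 1/\epsilon=\big\lceil|G|^2/(\theta(1-\gamma))\big\rceil. \qquad (6)$$

It has $|A|=2^\ell+1=2^{n/(k+1)+o(n)}$ actions, and every argument of $\mathrm{poly}$ is $2^{O(\log^3n)}$. Its tables can be written in time $|A|2^{o(n)}\le2^{n/2+o(n)}$.

Since $1-\sigma-3\theta=1-\xi$, Lemma 4 decides each sparse formula in time $2^{(1-\xi/(k+1))n+o(n)}$. By a union bound, all the answers are correct with high probability. The total time is $2^{(1-\eta)n+o(n)}$. As $\eta$ does not depend on $w$, this contradicts randomized SETH. ∎

The case $k=1$ applies directly to the original bound (2).

**Corollary 1** *Assume randomized SETH, and fix $\gamma$ and $\xi$ as above. No algorithm can, on every instance, construct in time $|A|^{2-\xi}\cdot\mathrm{poly}$ a function $W$ that is evaluable in time $|A|^{1-\xi}\cdot\mathrm{poly}$ and satisfies*

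$$0\le V^*-W\le(1-\xi)\frac{\epsilon}{(1-\gamma)^2}\quad\text{on }\bar\Delta.$$

*This holds even when $|O|=2$ and $|B|=3$.*

**Proof:** Computing $HW(b_0)$ takes at most $|A||O|$ evaluations of $W$. The result satisfies $0\le V^*(b_0)-HW(b_0)\le(1-\xi)E_1$, contradicting Theorem 1(b). ∎

## 4 Results in other regimes

The instances above have many actions, and their $\epsilon=|A|^{-o(1)}$ tends to zero. We now remove each feature in turn, and then weaken the complexity assumption.

### 4.1 Fixed density

For large $\epsilon$, $E_k$ cannot be the right answer, because a single depth-$k$ search already has error at most $\rho/(1-\gamma)$. Define $E_k'$ by $1/E_k'=2/E_k+(1-\gamma)$. Then

$$E_k'\ge\tfrac13\min\{E_k,\ \rho/(1-\gamma)\},$$

so the next bound is within a factor of three of what can be approached in time $|A|^k\cdot\mathrm{poly}$.

**Theorem 2** *Fix $k,\gamma,\xi$ as in Theorem 1, and fix any rational $\epsilon\in(0,2)$. Assuming randomized SETH, no algorithm achieves error $(1-\xi)E_k'$ in time $|A|^{k+1-\xi}\cdot\mathrm{poly}$ on all instances with these values of $\gamma$ and $\epsilon$.*

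**Proof:** Delete the negative probes. Let $c_t$ be the point mass on the rest state, and obtain $c_t[x]$ by moving mass $u$ from that state to each $(t,+,r,x_r)$. Equation (3) still holds. The state $\top$ is reachable by the last claim of Lemma 3, so the instance is valid.

Now $p_0=0$ and $p_j\le\frac\epsilon2\mathrm{acc}(z^j)$, with equality if the sequence never waits. By (4), every sequence has return at most $qE_k/2$. Repeating a word of acceptance probability 1 earns

$$\frac1{1-\gamma}\sum_{j\ge1}\rho^j\,\frac\epsilon2\Big(1-\frac\epsilon2\Big)^{j-1}=E_k'.$$

Define the constant $\theta$ by $\xi E_k'=3\theta E_k/2$, and take $n$ large enough that the soundness is at most $\sigma=\theta$. For a satisfiable formula, $V^*(b_0)-(1-\xi)E_k'\ge(\sigma+2\theta)E_k/2$. This replaces (5). The proofs of Lemma 4 and Theorem 1 now apply to our fixed $\epsilon$, with $v=0$ and with $E_k/2$ in place of $E_k$. ∎

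### 4.2 Few actions

With a bounded action set, the cost of enumerating histories is still necessary, up to an arbitrarily small loss in the exponent.

**Theorem 3** *Assume randomized SETH. For each $\xi\in(0,1)$ there is a constant $A_0$ such that no algorithm, given $k\ge2$ as input, achieves error $(1-\xi)E_k$ in time $(|A||O|)^{(1-\xi)k}\cdot\mathrm{poly}$ on all instances with $|A|=A_0$, $|O|=2$ and $\gamma=1-1/k^2$. Here the polynomial does not depend on $k$.*

**Proof:** Fix $\ell=\lceil4/\xi\rceil$ and $A_0=2^\ell+1$. Repeat the proof of Theorem 1 with $\eta=\xi/4$ and $k=\lceil N/\ell\rceil$, again using (6). The arguments of $\mathrm{poly}$ are $2^{o(n)}$, and the runs in Lemma 4 have length polynomial in $n$. Since $|A||O|\le2^{\ell+2}$ and $(1-\xi)(\ell+2)\le(1-\xi/2)\ell$, the total time is $2^{(1-\xi/4)n+o(n)}$ for every $w$. ∎

### 4.3 A weaker assumption

The exponents in (2) are optimal under a much weaker hypothesis.

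**Theorem 4** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix real numbers $a\ge0$ and $b$. Error $O(\epsilon^a/(1-\gamma)^b)$ can be achieved on all instances in time $|A|^{O(1)}\cdot\mathrm{poly}$ if and only if $a\le1$ and $b\ge1+a$. The impossibility holds even with three actions and two observations.*

**Proof:** Write $\tau=1/(1-\gamma)$. Lemma 1 and the trivial bound give error $\min\{2\epsilon\tau^2,\tau\}$. For $0\le a\le1$ this is at most $2\epsilon^a\tau^{1+a}$.

For the converse, take a 3-CNF formula with $n\ge2$ variables and $m$ clauses. Let $k=n-1$, $\Sigma=\{0,1\}$, $G=\mathbb Z_5$ and $Y=\{1,2,3\}$. The seeds are the clauses, and $\phi_{r,i}(z_i)$ counts the literals of clause $r$ made true by giving variable $i$ the value $z_i$. This checker has soundness $1-1/m$.

Take $\theta=1/(4m)$, an integer $\tau\ge n$, and $\epsilon\le1/(100m\tau)$. Since $\rho\ge1/4$ and $1-\rho\le n/\tau$, we have $E_k\ge\epsilon\tau^2/(4n)$. By Lemma 4, error $\epsilon\tau^2/(16mn)$ suffices to decide the formula.

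If $a>1$, take $\tau=n$ and let $1/\epsilon$ be a sufficiently large polynomial in $mn$. If $b<1+a$, take $\epsilon=1/(100m\tau)$. The promised error is then $O(\tau^{b-a})$, while $\tau/(1600m^2n)$ suffices, so let $\tau$ be a sufficiently large polynomial in $mn$. Either case puts 3-SAT in BPP. ∎

## 5 Additional lower bounds

The complete algorithm of Pineau *et al.* [2003] has two components besides its backup. Its *standard controller* tracks the belief and plays the action of the best vector there. Its *expansion rule* starts from $B=\{b_0\}$. In each round, it samples one successor per action from each existing point, and adds that point's farthest new successor, if there is one.

We show that both components can be far from optimal. The results are unconditional. Each example has one observation, so sampling plays no role. We continue to write $\tau=1/(1-\gamma)$.

### 5.1 The standard controller

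If $V^*-V\le e$ on $\bar\Delta$, each action of the standard controller begins a plan whose return is within $e$ of optimal. Summing these one-step losses bounds its total loss by $e\tau$. By (2), this is at most $\epsilon\tau^3+o(1)$. The extra factor of $\tau$ cannot be removed.

**Theorem 5** *Let $\gamma\ge3/4$ and $0<\epsilon\le4(1-\gamma)^2$. There is a POMDP with seven states and two actions with the following property. Let PBVI start from the zero vector, perform $h$ backups with $\gamma^h\le1/2$, and expand once, keeping its vector. Then $\epsilon_B\le\epsilon$, yet after any number of further backups on this set, the standard controller loses at least $\epsilon/(40(1-\gamma)^3)$.*

**Proof:** Put $\mu=\epsilon/4\le1/16$ and $d=\mu\gamma\tau^2/2\le1$. The actions are 0 and 1. The states are $x_0,x_1,y_0,y_1,z$ and two absorbing states, *good* and *bad*.

Action $a$ sends both $x_0$ and $x_1$ to $x_a$. It sends $y_a$ to *good*, $y_{1-a}$ to *bad*, and $z$ to $y_1$. The reward is 1 in *good*, $d$ for action 0 in $x_1$, and zero otherwise. The belief $b_0$ has mass $1-2\mu$ on $x_0$, and $\mu$ on each of $y_0$ and $z$.

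The expansion adds the successor $b_1$ under action 1, which has mass $1-2\mu$ on $x_1$, and $\mu$ on each of $y_1$ and *bad*. Every reachable belief has mass $1-2\mu$ on $x_0$ or on $x_1$, so $\epsilon_B\le4\mu=\epsilon$.

Before the expansion, PBVI holds a single vector $\alpha$. We show that this remains true. Let $\delta=\alpha(x_1)-\alpha(x_0)$. A backup with action 0 makes $\delta=d$, and one with action 1 makes $\delta=0$. After at least $h$ backups, $\beta=\mu\gamma\,\alpha(\textit{good})$ lies in $[\mu\gamma\tau/2,\ \mu\gamma\tau]$. Since $(1-2\mu)\gamma\tau>2$,

$$(1-2\mu)(1-\gamma)d<\beta<(1-2\mu)\gamma d. \qquad (7)$$

At $b_0$, the advantage of action 1 over action 0 is $(1-2\mu)\gamma\delta-\beta$. At $b_1$, the advantage of action 0 over action 1 is $(1-2\mu)(d-\gamma\delta)-\beta$. By (7), both points choose action 0 when $\delta=0$, and both choose action 1 when $\delta=d$. They therefore always produce the same vector.

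With one vector, the controller repeats one action forever and never collects $d$. The sequence $0,1,0,1,\dots$ sends the initial mass of both $y_0$ and $z$ to *good*, and also collects $d$ at steps $2,4,\dots$. The controller thus loses at least

$$\frac{(1-2\mu)\,d\,\gamma^2}{1-\gamma^2}=(1-2\mu)\frac{\gamma^3}{1+\gamma}\cdot\frac{\epsilon\tau^3}{8}\ge\frac78\cdot\frac{27}{112}\cdot\frac{\epsilon\tau^3}8>\frac{\epsilon\tau^3}{40}.\qquad∎$$

Executing the stored finite plan, as in Lemma 1, avoids the extra factor.

### 5.2 The belief set expansion

**Theorem 6** *For every integer $\tau\ge30$ there is a POMDP with five states, two actions, discount $1-1/\tau$ and $V^*(b_0)\ge\tau/30$, with the following property. Let PBVI start from the zero vector. Through its first $\lfloor\tau/30\rfloor$ expansions, with any number of backups, both its value at $b_0$ and the return of its standard controller are at most $\tau/60$. After these expansions, $|B|\ge2^{\lfloor\tau/60\rfloor}$.*

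**Proof:** The states are $x,y,z,u_0,u_1$, with $b_0=(\frac12,0,0,\frac14,\frac14)$. Action 0 leaves $x,y,z$ fixed and has reward vector $r=(\frac1{30},\frac1{30},1,0,0)$. Action 1 has no reward. It advances $x$ to $y$, or $y$ to $z$, with probability $1/\tau$, and otherwise leaves $x,y,z$ fixed. From $u_0$ or $u_1$, action $a$ moves to $u_a$ with probability $1/2$ and otherwise does nothing.

Playing action 1 for $\tau$ steps takes $x$ to $z$ with probability $1-\gamma^\tau-\gamma^{\tau-1}\ge1-e^{-1}-e^{-0.9}>1/5$. Since $\gamma^\tau>1/3$, playing action 0 afterwards gives $V^*(b_0)\ge\frac12\cdot\frac15\cdot\frac13\,\tau=\tau/30$.

Each expansion increases the maximum depth of $B$ by at most one. During the first $\lfloor\tau/30\rfloor$ expansions, every $b\in B$ therefore has $b(y)\le1/60$. Suppose PBVI holds the single vector $sr$ with $0\le s<\tau$, as it does initially. At each $b\in B$, the advantage of action 0 is

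$$r\cdot b-\frac{29}{30}\cdot\frac{\gamma s}{\tau}\,b(y)\ \ge\ \frac1{60}-\frac{29}{30}\cdot\frac1{60}>0.$$

The backup thus produces the single vector $(1+\gamma s)r$, and $1+\gamma s<\tau$. By induction the controller always plays action 0, and both the value and the return are at most $\tau/60$.

After actions $a_1,\dots,a_t$, the ratio $b(u_1)/(b(u_0)+b(u_1))$ has binary expansion $0.a_t\cdots a_11$. Distinct histories therefore give distinct beliefs. Every point acquires both of its children within two rounds of being added, so after $2j$ rounds $B$ contains all $2^j$ beliefs of depth $j$. ∎

The reachable beliefs here lie in a three-dimensional set, so they have a $\tau^{-2}$-dense subset of size $O(\tau^6)$. On that subset, (2) gives limiting error at most 1. The exponential cost comes from the expansion rule, which spends its points on shallow histories.

## 6 Related work

The density bound (2) is due to Pineau *et al.* [2003; 2006]. Smith and Simmons [2005] refined it by weighting beliefs according to their depth, and bounded the loss of a lookahead controller. Closest to our question is the work of Hsu *et al.* [2007], who showed that a small cover of the reachable beliefs makes approximate planning tractable. Their NP-hardness result concerns a weaker promise, in which only the beliefs of an optimal policy have a small cover and that cover is not supplied. We know of no earlier lower bound on the accuracy attainable when a cover of all reachable beliefs is supplied.

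General hardness results for POMDPs [Papadimitriou and Tsitsiklis, 1987; Lusena *et al.*, 2001] make no density promise. The hidden random clause in Theorem 4 comes from that literature. Golowich *et al.* [2022] use repeated hidden trials to prove a quasipolynomial lower bound for observable POMDPs under the Exponential Time Hypothesis.

The benefit of multi-step backups is known [Efroni *et al.*, 2020], and we claim no new idea in Lemma 1. Belomestny [2026] studies the balance between lookahead and grid resolution for Lipschitz MDPs accessed through a simulator. His upper bound has the same factor $1/(1-\gamma^k)$, and one of his lower bounds also accumulates small gains along periodic action sequences. Those results count queries and match up to constants in the exponent. Theorem 1 concerns explicitly given POMDPs and, conditionally, identifies both the exponent and the leading constant of the error.

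Lemma 3 adapts [Aaronson and Wigderson, 2009] and [Abboud *et al.*, 2017]. Streaming and multi-party versions of the protocol appear in [Chakrabarti *et al.*, 2009] and [Karthik *et al.*, 2018]. Our contribution is its embedding in Lemma 2, where signed probes and overlapping tests turn the checker's gap into the whole of $E_k$.

Scherrer and Lesner [2012] showed that stationary policies from approximate value iteration can lose a horizon factor that non-stationary policies avoid. Their approximation errors are chosen adversarially. In Theorem 5, PBVI produces the errors itself, on points that it selects itself. Theorem 6 concerns the expansion rule of the 2003 algorithm, and makes no claim about later rules.

## 7 Conclusion

This paper identifies what a dense set of reachable beliefs is worth to an efficient planner. Under randomized SETH, point-based backups combined with exhaustive lookahead give the best worst-case guarantee at every time exponent $c\ge1$ in the number of actions. The match includes the leading constant when $\epsilon$ may tend to zero, and is within a factor of three for fixed $\epsilon$. Better guarantees at the same cost must therefore use some property of the POMDP beyond density. PBVI's standard controller and expansion rule, in contrast, leave substantial room for improvement.

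Two constants remain open. One is the exact optimal error for fixed $\epsilon$. The other is the price of having to find $B$: when a small dense set is promised but not supplied, our results place the optimal error between $E_k$ and $2E_k$.

## References

[Aaronson and Wigderson, 2009] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

[Abboud *et al.*, 2017] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[Belomestny, 2026] D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.

[Chakrabarti *et al.*, 2009] A. Chakrabarti, G. Cormode, and A. McGregor. Annotations in data streams. In *ICALP*, 2009.

[Efroni *et al.*, 2020] Y. Efroni, M. Ghavamzadeh, and S. Mannor. Online planning with lookahead policies. In *NeurIPS*, 2020.

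[Golowich *et al.*, 2022] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[Hsu *et al.*, 2007] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS 20*, 2007.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[Karthik *et al.*, 2018] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. In *STOC*, 2018.

[Lusena *et al.*, 2001] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 14:83–103, 2001.

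[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[Pineau *et al.*, 2003] J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. In *IJCAI*, 2003.

[Pineau *et al.*, 2006] J. Pineau, G. Gordon, and S. Thrun. Anytime point-based approximations for large POMDPs. *Journal of Artificial Intelligence Research*, 27:335–380, 2006.

[Scherrer and Lesner, 2012] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NIPS 25*, 2012.

[Smith and Simmons, 2005] T. Smith and R. Simmons. Point-based POMDP algorithms: Improved analysis and implementation. In *UAI*, 2005.
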